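\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\omega_{\mathrm{duel}}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{The Minimax Regret of Utility-based Dueling Bandits\\
under General Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

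\begin{document}
\maketitle

\begin{abstract}
Utility-based dueling bandits with binary gains and win/tie/loss feedback are
known to form an easy partial monitoring game. We determine the minimax regret
for every set of gains and every dominated feedback mechanism. With $K$ arms and
$T$ rounds it is $T\,\od(K/T)$ up to universal constants, where $\od$ is a modulus
of continuity of the two-armed problem. For comparisons of $n\le K$ arms we obtain
a similar formula within a factor $O(\log n\log\log n)$, and a logarithmic loss in
that formula is unavoidable. As consequences, an explicit observability condition
is necessary and sufficient for $\sqrt{KT}$ regret, and no finite dueling game is
hard: each nontrivial one is easy or hopeless.
\end{abstract}

\section{Introduction}

Partial monitoring (PM) describes repeated decisions in which the learner sees a
signal in place of her gain. The dueling bandit problem is a natural example: two
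of $K$ arms are played, and the signal compares them. \citet{GU15} proved that when
gains are binary and the signal is win, tie or loss, this game is locally
observable, so that its regret is $\tilde\Theta(\sqrt T)$. They also pointed out
that the generic PM algorithms of the time missed the optimal dependence on $K$.

Since then, sharp rates have been obtained for a few feedback mechanisms, and
coarser descriptions of the regret for all PM games. We give a sharp rate for all
duels. Our main result is that the minimax regret satisfies
\[
 \tfrac1{64}\,T\,\od(K/T)\ \le\ R^*(K,T)\ \le\ 4500\,T\,\od(K/T)
 \qquad(K\ge2,\ T\ge1).
\]
Here $\od(\eps)$ is the largest advantage that one arm can have over another when
exchanging the two changes the law of the feedback by at most $\eps$. The gains and
the signals may range over infinite sets, the feedback may be random, and the
constants depend on none of these. There is no logarithmic factor. We deduce an
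exact criterion for a dueling game to be easy, of which the theorem of Gajane and
Urvoy verifies one instance. The proof also covers comparisons of more than two
arms.

\subsection{Dueling bandits}

Dueling bandits go back to \citet{YJ09}. Most adversarial results on the
utility-based version assume a \emph{linear link}: the probability of winning is
affine in the difference of the gains. Binary gains reduce to this case by breaking
ties at random. Under this assumption, sparring \citep{AKJ14} and \textsc{rex3}
\citep{GUC15} achieve $O(\sqrt{KT\log K})$, and Tsallis entropy gives the optimal
$O(\sqrt{KT})$ \citep{ZS21,SG22}. The bound of \citet{SG22} holds for arbitrary
preferences, but it measures regret in winning probabilities, which differs from
regret in gains when the link is not linear.

Outside the linear case, \citet{Liu26} prove that Plackett--Luce feedback at a small
enough temperature forces linear regret. \citet{CP26} give rates and impossibility
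results for several kinds of winner feedback on sets of distinct arms, a different
action set from ours. We know of no earlier result that gives the order of the
regret for a general comparison mechanism.

\subsection{Partial monitoring games}

A PM game consists of actions, outcomes, a gain function and a feedback function.
In each round the learner picks an action, the environment picks an outcome, and
only the feedback is revealed. \citet{B14} classified finite games by their rate in
$T$, with constants that depend on the game. \citet{KLK20} showed that duels
revealing a noisy difference of linear rewards are locally observable.

The closest general results rely on exploration by optimisation \citep{LS20,LG21}.
For any game with finitely many actions, \citet{L22} determines the exponent
$\limsup_T\log R^*/\log T$. This leaves open both subpolynomial factors in $T$ and
the dependence on $K$. \citet{F22} bound the regret by a convexified
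decision-estimation coefficient. Their lower bound involves a localized coefficient
and requires the gains to be observed, which they are not in a duel.

Our proof borrows several ideas. That a two-point modulus governs the estimation of
a linear functional is due to \citet{DL91}, and estimators are derived from it by
convex duality in \citet{JN09} and \citet{PW19}. Combining dual estimators with
mirror descent is the principle of exploration by optimisation. The regularizer
joins Tsallis entropy \citep{AB09} to a logarithmic barrier, in the spirit of the
hybrid regularizers of \citet{BCL18}. Offsetting the bias of clipping by a bonus
appears in \citet{ZIL25}, and the lower bound follows the scheme of \citet{A02}.
The new steps are the reduction of the $K$-armed game to a modulus that does not
involve $K$, and an analysis in which a single dual solution serves in all rounds
with only a constant loss.

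\section{General duels as a partial monitoring game}\label{sec:model}

A \emph{model} consists of a number $n\ge1$ of slots, a set $V$ of values, a
nonconstant utility $u:V\to[0,1]$, a measurable alphabet $\Sigma$, and a probability
distribution $\cH(\boldsymbol x)$ on $\Sigma$ for every $\boldsymbol x\in V^n$. We
assume that all these distributions have densities with respect to one probability
measure $\mu$. This is automatic if $V$ or $\Sigma$ is countable. Duels are the case
$n=2$.

With $K\ge2$ arms, an outcome is a vector $\bm\in V^K$ and an action is a tuple
$\ba\in\{1,\dots,K\}^n$, repetitions being allowed. Write
$\bm_{\ba}=(m_{a_1},\dots,m_{a_n})$. The learner observes a draw from
$\cH(\bm_{\ba})$ and earns the hidden gain
\[
 \mathcal G(\ba,\bm)=\frac1n\sum_{s=1}^n u(m_{a_s}).
\]
She knows the model, $K$ and $T$. Some best action in hindsight uses a single arm, so
the minimax regret is
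\[
 R^*(K,T)=\inf_{\text{learner}}\ \sup_{\bm_1,\dots,\bm_T}\ \max_k\
 \E\sum_{t=1}^T\bigl(u(m_{t,k})-\mathcal G(\ba_t,\bm_t)\bigr).
\]

The game of \citet{GU15} has $n=2$, $V=\{0,1\}$, $u(x)=x$, and $\cH(x,y)$ equal to
the point mass at the sign of $x-y$. Noisy comparisons, margins of victory and
rankings are other choices of $\cH$. Bandits observed through a noisy channel are the
case $n=1$.

We write $Pf=\int f\,dP$, $\osc u=\sup u-\inf u$, and $\ind{\cdot}$ for an indicator.
Logarithms are natural, and $\asymp$ means equality up to universal constant factors.

\section{Hierarchy and basic concepts}

In the hierarchy of \citet{B14}, a finite game with nonzero regret is \emph{easy},
\emph{hard} or \emph{hopeless}, with regret $\tilde\Theta(\sqrt T)$,
$\Theta(T^{2/3})$ or $\Theta(T)$. It is easy if it is locally observable, hard if it
is globally but not locally observable, and hopeless otherwise. We replace these
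qualitative conditions by a quantitative one.

For distributions $P,Q$ with $\mu$-densities $p,q$, the \emph{triangular
discrimination} is
\[
 D(P,Q)=\int\frac{(p-q)^2}{p+q}\,d\mu\ \le\ \|P-Q\|_1\ \le\ 2,
\]
with $0/0=0$. We use four standard facts:
\begin{align}
 D(P,Q)&=\max_{|f|\le1}\bigl\{2(P-Q)f-(P+Q)f^2\bigr\},\label{eq:D1}\\
 \bigl((P-Q)f\bigr)^2&\le D(P,Q)\,(P+Q)f^2,\label{eq:D2}\\
 \KL\bigl(Q\,\big\|\,\tfrac12(P+Q)\bigr)&\le\tfrac12D(P,Q),\label{eq:D3}\\
 D(P,P')&\le4D(P,Q)+4D(P',Q).\label{eq:D4}
\end{align}
The maximum in \eqref{eq:D1} is attained at $f=(p-q)/(p+q)$, and the formula shows
that $D$ is jointly convex. Inequality \eqref{eq:D2} is Cauchy--Schwarz,
\eqref{eq:D3} is $\KL\le\chi^2$, and \eqref{eq:D4} holds because $D$ lies between
$\int(\sqrt p-\sqrt q)^2d\mu$ and twice this quantity.

\begin{definition}[Modulus of a duel]
Let $n=2$. For a finitely supported random pair $(X,Y)$ of values, put
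$\cH^{XY}=\E\,\cH(X,Y)$, and similarly for other pairs of letters. Let
\[
 J(X,Y)=D(\cH^{XY},\cH^{YX})+D(\cH^{XX},\cH^{YY}),
\]
\[
 \od(\eps)=\sup\bigl\{\E[u(X)-u(Y)]:J(X,Y)\le\eps\bigr\}.
\]
\end{definition}

For general $n$ we compare one special arm with a background population. The
learner's choices matter only through which slots share an arm.

\begin{definition}[Patterns]
A \emph{pattern} $\rho$ is a partition of the $n$ slots into blocks. For a finitely
supported distribution $\nu$ on $V$, let $\cH_\rho(\nu)$ be the law of the feedback
when each block independently draws a value from $\nu$ and places it in all its
slots. Let $\cH_{\rho,b}(x,\nu)$ be the same law when the value of block $b$ is fixed
to $x$. Thus $\cH_\rho(\nu)=\sum_x\nu(x)\cH_{\rho,b}(x,\nu)$ for each $b\in\rho$.
\end{definition}

\begin{definition}[Modulus of a model]
For a finitely supported distribution $\pi$ on pairs $(x,\nu)$, put
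$\bH_{\rho,b}=\E_\pi\cH_{\rho,b}(x,\nu)$ and $\bH_\rho=\E_\pi\cH_\rho(\nu)$. Define
\[
 \Delta(\pi)=\E_\pi[u(x)-\nu u],\qquad
 I_\rho(\pi)=\sum_{b\in\rho}D(\bH_{\rho,b},\bH_\rho),\qquad
 I(\pi)=\max_\rho I_\rho(\pi),
\]
and $\omega(\eps)=\sup\{\Delta(\pi):I(\pi)\le\eps\}$.
\end{definition}

\begin{lemma}[Properties of the moduli]\label{lem:mod}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\omega$ is nonnegative, nondecreasing and concave. Hence
$\omega(c\eps)\le\max\{1,c\}\,\omega(\eps)$ for $c\ge0$. The same holds for $\od$.
\item[(b)] $\omega(\eps)\ge\frac12(\osc u)\min\{1,\sqrt{\eps/n}\}$, and
$\omega(\eps)=\osc u$ for $\eps\ge2n$.
\item[(c)] If $n=2$, then $\frac12\od\le\omega\le5\od$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functional $\Delta$ is affine and $I$ is convex. Both vanish when
$\nu=\delta_x$. The argument for $\od$ is the same, with $X=Y$.

(b) Take $\nu=\frac12(\delta_y+\delta_{y'})$, and let $x$ equal $y$ with probability
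$(1+\alpha)/2$ and $y'$ otherwise, where $\alpha\in[0,1]$. Then
$\Delta=\frac\alpha2(u(y)-u(y'))$. Also
$|\bH_{\rho,b}-\bH_\rho|\le\alpha\bH_\rho$, so $I\le n\alpha^2$. This proves the
first claim. The second holds because $I\le2n$ always.

(c) Given $\pi$, draw $(X,\nu)\sim\pi$ and then $Y,Y'$ independently from $\nu$. The
two patterns give
\[
 D(\cH^{XX},\cH^{YY})\le I(\pi),\qquad
 D(\cH^{XY},\cH^{YY'})+D(\cH^{YX},\cH^{YY'})\le I(\pi).
\]
By \eqref{eq:D4}, $J(X,Y)\le5I(\pi)$. Since $\E[u(X)-u(Y)]=\Delta(\pi)$, we get
$\omega(\eps)\le\od(5\eps)\le5\od(\eps)$.

Conversely, given $(X,Y)$, take $x=X$ and $\nu=\frac12(\delta_X+\delta_Y)$. Then
$\Delta=\frac12\E[u(X)-u(Y)]$. The one-block pattern compares $\cH^{XX}$ with
$\frac12(\cH^{XX}+\cH^{YY})$, which contributes at most $J/2$ by convexity. The first
block of the other pattern compares
\[
 \tfrac14(\cH^{XX}+\cH^{XY}+\cH^{XY}+\cH^{XX})\quad\text{with}\quad
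 \tfrac14(\cH^{XX}+\cH^{XY}+\cH^{YX}+\cH^{YY}).
\]
This contributes at most $J/4$, and so does the second block. Hence $I\le J/2$.
\end{proof}

\begin{definition}[Observable model]\label{def:obs}
A model is \emph{observable} if there are measurable functions
$\phi_{\ba}:\Sigma\to\mathbb R$, $\ba\in\{1,2\}^n$, such that
$\sup_{\bm\in V^2}\cH(\bm_{\ba})\phi_{\ba}^2<\infty$ and
\begin{equation}\label{eq:obs}
 u(m_1)-u(m_2)=\sum_{\ba\in\{1,2\}^n}\cH(\bm_{\ba})\phi_{\ba}
 \qquad\text{for all }\bm\in V^2.
\end{equation}
\end{definition}

Finally, we use the minimax theorem of \citet{Fan53} in the following form. Let
$\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and
$\mathcal Y$ a convex set. If $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ is convex
and lower semicontinuous in its first argument and concave in its second, then
$\min_{\mathcal X}\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_{\mathcal X}\Phi$.

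\section{General duels in the partial monitoring hierarchy}

Throughout, $L=\log(en)$ and $\ell_n=L\log(eL)$.

\begin{theorem}[The modulus determines the regret]\label{thm:main}
For every model, every $K\ge2$ and every $T\ge1$,
\begin{equation}\label{eq:main}
 \frac T{32}\,\omega\Bigl(\frac KT\Bigr)\ \le\ R^*(K,T)\ \le\
 342\,T\,\omega\Bigl(\frac{\ell_n\max\{K,n\}}T\Bigr).
\end{equation}
In particular, for duels,
\begin{equation}\label{eq:duel}
 \frac T{64}\,\od\Bigl(\frac KT\Bigr)\ \le\ R^*(K,T)\ \le\
 4500\,T\,\od\Bigl(\frac KT\Bigr).
\end{equation}
\end{theorem}

Since $\ell_2<2.6$, \eqref{eq:duel} follows from \eqref{eq:main} and
Lemma~\ref{lem:mod}. For $K\ge n$, the two sides of \eqref{eq:main} are within a
factor $O(\ell_n)$. The next three subsections prove \eqref{eq:main}. The lower bound
uses outcomes that are i.i.d.\ over time. The proof of the upper bound also allows
outcomes that depend on past play, with $\max_k$ kept outside the expectation.

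\subsection{The lower bound}

Fix a learner, and fix $\pi$ with $I(\pi)\le K/(4T)$ and $\Delta(\pi)\ge0$. In
environment $0$, each round independently draws $(x,\nu)\sim\pi$ and then draws
$m_1,\dots,m_K$ independently from $\nu$. Environment $k\in\{1,\dots,K\}$ does the
same and then replaces $m_k$ by $x$ with probability $1/2$. Let $\Prob_k$ be the law
of the learner's history in environment $k$.

An action defines a pattern $\rho$ whose blocks correspond to the distinct arms it
uses. Its feedback has law $\bH_\rho$ in environment $0$, and also in environment $k$
if arm $k$ is not used. If arm $k$ occupies block $b$, the law in environment $k$ is
$\frac12(\bH_\rho+\bH_{\rho,b})$. The chain rule and \eqref{eq:D3} give
\[
 \sum_{k=1}^K\KL(\Prob_0\|\Prob_k)\le\tfrac12\,T\,I(\pi)\le\frac K8 .
\]
Let $\tau_k\in[0,1]$ be the fraction of all $nT$ slots given to arm $k$. By the
inequalities of Pinsker and Jensen,
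\[
 \frac1K\sum_k\E_k\tau_k\le\frac1K\sum_k\E_0\tau_k+
 \Bigl(\frac1{2K}\sum_k\KL(\Prob_0\|\Prob_k)\Bigr)^{1/2}
 \le\frac1K+\frac14\le\frac34 .
\]
In environment $k$, the mean gain of arm $k$ exceeds that of every other arm by
$\Delta(\pi)/2$. The regret against arm $k$ is therefore
$\frac T2\Delta(\pi)(1-\E_k\tau_k)$, which is at least $T\Delta(\pi)/8$ for some $k$.
Each environment is a mixture of fixed outcome sequences, so
\[
 R^*(K,T)\ge\frac T8\,\omega\Bigl(\frac K{4T}\Bigr)
 \ge\frac T{32}\,\omega\Bigl(\frac KT\Bigr).\tag*{$\square$}
\]

\subsection{From the modulus to an estimator}

Fix $\eps>0$ and put
\[
 w=\omega(\eps)>0,\qquad\gamma=w/\eps,\qquad v=\eps/2 .
\]
Given a distribution $\lambda$ on patterns and functions
$f_{\rho,b}:\Sigma\to[-1,1]$, define
\[
 F(x,\nu)=\sum_\rho\lambda_\rho\sum_{b\in\rho}\cH_{\rho,b}(x,\nu)f_{\rho,b},\qquad
 W(x,\nu)=\sum_\rho\lambda_\rho\sum_{b\in\rho}\cH_{\rho,b}(x,\nu)f_{\rho,b}^2 .
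\]
Let $F(\nu)$ and $W(\nu)$ be their averages over $x\sim\nu$. Equivalently, replace
$\cH_{\rho,b}(x,\nu)$ by $\cH_\rho(\nu)$ in these formulas.

\begin{lemma}[Dual solution]\label{lem:dual}
There are $\lambda$ and $f$ such that, for all $x$ and $\nu$,
\begin{gather}
 u(x)-\nu u\le w+2\gamma\bigl(F(x,\nu)-F(\nu)\bigr),\label{eq:bias}\\
 W(\nu)\le v,\qquad W(x,\nu)\le en\,v.\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mod}(a), $\Delta(\pi)\le\omega(I(\pi))\le w+\gamma I(\pi)$ for every
$\pi$. The function $\Delta(\pi)-\gamma\sum_\rho\lambda_\rho I_\rho(\pi)$ is affine in
$\lambda$ and concave in $\pi$, and its minimum over $\lambda$ is at most $w$. The
minimax theorem gives a single $\lambda$ for which it is at most $w$ for all $\pi$.

With this $\lambda$, consider
\[
 \Phi(f,\pi)=\E_\pi\Bigl[u(x)-\nu u-2\gamma\bigl(F(x,\nu)-F(\nu)\bigr)
 +\gamma\bigl(W(x,\nu)+W(\nu)\bigr)\Bigr].
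\]
Each $f_{\rho,b}$ ranges over the weakly compact convex set
$\{f\in L^2(\mu):|f|\le1\}$. The function $\Phi$ is affine in $\pi$ and convex in $f$.
It is norm-continuous in $f$ by dominated convergence, hence weakly lower
semicontinuous. By \eqref{eq:D1},
\[
 \min_f\Phi(f,\pi)=\Delta(\pi)-\gamma\sum_\rho\lambda_\rho I_\rho(\pi)\le w .
\]
A second use of the minimax theorem gives $f$ with $\Phi(f,\pi)\le w$ for all $\pi$.

Taking $\pi$ to be a point mass and dropping the nonnegative $W$ terms gives
\eqref{eq:bias}. Fixing $\nu$ and taking $x\sim\nu$ gives $2\gamma W(\nu)\le w$, that
is, $W(\nu)\le v$. Finally, let $\nu'=(1-\frac1n)\nu+\frac1n\delta_x$. As measures,
\[
 \cH_\rho(\nu')\ge\tfrac1n\bigl(1-\tfrac1n\bigr)^{|\rho|-1}\cH_{\rho,b}(x,\nu)
 \ge\tfrac1{en}\cH_{\rho,b}(x,\nu).
\]
Thus $W(x,\nu)\le en\,W(\nu')\le en\,v$.
\end{proof}

\paragraph{The sampling rule.}
Let $\bp$ be a distribution on the arms with positive coordinates. Draw
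$\rho\sim\lambda$, draw independent arms $A_b\sim\bp$ for $b\in\rho$, and put arm $A_b$
in every slot of block $b$. After observing the feedback $\sigma$, set
\[
 N_i=|\{b:A_b=i\}|,\qquad
 S_i=\sum_{b:A_b=i}f_{\rho,b}(\sigma),\qquad
 U_i=\sum_{b:A_b=i}f_{\rho,b}(\sigma)^2 .
\]
Note that $|S_i|\le N_i$ and $S_i^2\le N_iU_i$. If the outcome is $\bm$ and
$\nu=\sum_ip_i\delta_{m_i}$, the expected gain is $\nu u$, and
\begin{equation}\label{eq:means}
 \E S_i=p_iF(m_i,\nu),\qquad \E U_i=p_iW(m_i,\nu).
\end{equation}

\subsection{The upper bound}

A learner for $n$ arms can be run on fewer arms by duplicating one of them, so we may
assume $K\ge n$. Take $\eps=\ell_nK/T$. If $\eps\ge2n$, then $\omega(\eps)=\osc u$ and
the bound is trivial. We therefore assume $v\le n$.

Put $r_0=1/(Kn^2)$ and, for $r>0$,
\[
 z(r)=e+\frac1{nr},\qquad
 \theta(r)=1+2nr+\frac{1+L}{\log z(r)},\qquad
 h(r)=\theta(r)\min\bigl\{1,\sqrt{r/r_0}\bigr\}.
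\]
The role of $\theta(p_i)$ is to be a high threshold for the number of blocks that draw
arm $i$. The functions $\theta$ and $h$ are nondecreasing. Since $r\log z(r)$ is
increasing, $\theta(r)/r$ is nonincreasing, and hence so is $h(r)/r^2$.

Choose $\psi$ on $(0,\infty)$ with $\psi''(r)=h(r)/r^2$. Near zero $\psi''$ has order
$r^{-3/2}$, so $\psi$ extends continuously to $0$ and $\psi'(0+)=-\infty$. Its Bregman
divergence is $B_\psi(s,r)=\int_r^s(s-y)\psi''(y)\,dy$, and we write
$B(\bq,\bp)=\sum_iB_\psi(q_i,p_i)$.

\paragraph{The algorithm.}
Take $\lambda,f$ from Lemma~\ref{lem:dual} and let $\bp_1$ be uniform. In round $t$,
apply the sampling rule with $\bp=\bp_t$, and compute
\[
 h_i=h(p_i),\qquad\beta_i=v\sqrt{p_i/K},\qquad Z_i=\min\{S_i,h_i\}+\beta_i .
\]
Then let $\bp_{t+1}$ maximize $\frac18\sum_iq_iZ_i/p_i-B(\bq,\bp_t)$ over the
probability vectors $\bq$. Because $\psi'(0+)=-\infty$, all coordinates remain
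positive.

\begin{lemma}[One round]\label{lem:round}
We have $Z_i\le2h_i$ for every $i$. Conditionally on the past and on the current
outcome, for every arm $k$,
\[
 \E\frac{Z_k}{p_k}\ge F(m_k,\nu)-\frac v4,\qquad
 \E\sum_iZ_i\le F(\nu)+v,\qquad
 \E\sum_i\frac{Z_i^2}{h_i}\le14v .
\]
\end{lemma}

\begin{proof}
Since $v\le n\le K$, we have
$\beta_i\le\sqrt{np_i}\le\min\{1+2np_i,\,n\sqrt{Kp_i}\}\le h_i$. This gives
$Z_i\le2h_i$. By Cauchy--Schwarz, $\sum_i\beta_i\le v$.

Fix $i$, and write $z=z(p_i)$ and $\theta=\theta(p_i)$. We first control the rounds in
which many blocks draw arm $i$. Tilt $\bp$ towards this arm by setting
\[
 p'_j=\frac{p_j\,z^{\ind{j=i}}}{1+(z-1)p_i},\qquad\nu'=\sum_jp'_j\delta_{m_j}.
\]
Condition on $\rho$ and on $A_b=i$. The likelihood ratio for drawing the other blocks
from $\bp'$ in place of $\bp$ is
\[
 z^{N_i-1}\bigl(1+(z-1)p_i\bigr)^{-(|\rho|-1)}
 \ge z^{N_i-1}e^{-n(z-1)p_i}\ge z^{N_i-1}e^{-2np_i-1}.
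\]
Multiply by $f_{\rho,b}(\sigma)^2$, take expectations, and sum over $\rho$ and $b$ with
weights $\lambda_\rho p_i$. By \eqref{eq:var},
\[
 \E\bigl[z^{N_i-1}U_i\bigr]\le e^{2np_i+1}\,p_i\,W(m_i,\nu')
 \le e^{2np_i+1+L}\,p_iv\le z^{\theta-1}p_iv .
\]
When $N_i>\theta$, we have $N_i/\theta\le1+(N_i-\theta)\le z^{N_i-\theta}$. As
$S_i^2\le N_iU_i$, it follows that
\begin{equation}\label{eq:coll}
 \E\bigl[\ind{N_i>\theta}\,S_i^2/\theta\bigr]\le p_iv,
 \qquad\text{and hence}\qquad
 \E[S_i^2/\theta]\le\E U_i+p_iv .
\end{equation}
We now use $(s-h_i)_+\le s^2/(4h_i)$ in two cases.
\begin{itemize}
\item If $p_i\ge r_0$, then $h_i=\theta$, and $S_i>h_i$ forces $N_i>\theta$. So
\eqref{eq:coll} gives
\[
 \E(S_i-h_i)_+\le p_iv/4,\qquad \E[S_i^2/h_i]\le\E U_i+p_iv .
\]
\item If $p_i<r_0$, then \eqref{eq:var}, \eqref{eq:means} and \eqref{eq:coll} give
\[
 \E[S_i^2/h_i]\le\sqrt{r_0/p_i}\,(en+1)p_iv\le4nv\sqrt{r_0p_i}=4\beta_i,
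\]
and so $\E(S_i-h_i)_+\le\beta_i$.
\end{itemize}
In both cases $\E Z_i=\E S_i-\E(S_i-h_i)_++\beta_i\ge\E S_i-p_iv/4$. With
\eqref{eq:means}, this is the first inequality. The second follows from
$Z_i\le S_i+\beta_i$. For the third, the two cases give
\[
 \sum_i\E[S_i^2/h_i]\le W(\nu)+v+4\sum_i\beta_i\le6v,
\]
and $\beta_i\le h_i$ gives $Z_i^2/h_i\le2S_i^2/h_i+2\beta_i$.
\end{proof}

\begin{lemma}[Mirror descent]\label{lem:md}
For every arm $k$ and every realization,
\[
 \sum_{t=1}^T\Bigl(\frac{Z_{t,k}}{p_{t,k}}-\sum_iZ_{t,i}\Bigr)
 \le168\,\ell_nK+\frac14\sum_{t=1}^T\sum_i\frac{Z_{t,i}^2}{h_{t,i}} .
\]
\end{lemma}

\begin{proof}
Let $\boldsymbol g_t$ have coordinates $Z_{t,i}/p_{t,i}$, and let $\be_k$ be the $k$th
unit vector. First-order optimality of $\bp_{t+1}$ and the three-point identity give
\begin{equation}\label{eq:three}
 \langle\be_k-\bp_t,\boldsymbol g_t\rangle\le
 8B(\be_k,\bp_t)-8B(\be_k,\bp_{t+1})
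 +\bigl[\langle\bp_{t+1}-\bp_t,\boldsymbol g_t\rangle-8B(\bp_{t+1},\bp_t)\bigr].
\end{equation}
We bound the bracket one coordinate at a time. Write $p,Z,h$ for
$p_{t,i},Z_{t,i},h_{t,i}$, and consider the concave function
\[
 \varphi(s)=(s-p)Z/p-8B_\psi(s,p),\qquad s\ge0 .
\]
On $(0,2p]$ we have $\psi''\ge\psi''(2p)\ge h/(4p^2)$. Hence
$\varphi'(2p)\le Z/p-2h/p\le0$, and $\varphi$ attains its maximum in $[0,2p]$. On that
interval, with $y=(s-p)/p$, we have $\varphi(s)\le yZ-hy^2\le Z^2/(4h)$.

After summing \eqref{eq:three} over $t$, it remains to show that
$B(\be_k,\bp_1)\le21\ell_nK$. We have
\[
 B(\be_k,\bp_1)\le K\int_0^{1/K}\frac{h(r)}r\,dr+\int_{1/K}^1\frac{\theta(r)}{r^2}\,dr .
\]
Using $\theta(r)\le2+L+2nr$ and $n\le K$,
\begin{align*}
 \int_0^{r_0}\frac{h(r)}r\,dr&\le2\theta(r_0)\le2L+8,\\
 \int_{r_0}^{1/K}\frac{h(r)}r\,dr&\le2\log n+2+(1+L)\int_0^{2\log n}\frac{ds}{\max\{1,s\}}
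 \le2L+(1+L)(2+\log L),\\
 \int_{1/K}^1\frac{\theta(r)}{r^2}\,dr&\le(2+L)K+2n\log K\le(2+3L)K .
\end{align*}
The second line substitutes $r=e^{-s}/K$, for which $z(r)\ge\max\{e,e^s\}$. The third
uses $n\log K=n\log n+n\log(K/n)\le KL$. The total is at most
$K(9L+12+(1+L)\log L)\le21\ell_nK$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
By \eqref{eq:bias} and Lemma~\ref{lem:round}, the expected regret against arm $k$ in
round $t$ is at most
\[
 w+2\gamma\Bigl(\E\Bigl[\frac{Z_{t,k}}{p_{t,k}}-\sum_iZ_{t,i}\Bigr]+\frac54v\Bigr).
\]
Sum over $t$, and apply Lemma~\ref{lem:md} and the last inequality of
Lemma~\ref{lem:round}. Since $\ell_nK=\eps T$, $v=\eps/2$ and $\gamma\eps=w$, the
regret is at most
\[
 Tw+2\gamma\Bigl(168\,\eps T+\frac{14}4vT+\frac54vT\Bigr)\le342\,Tw .\qedhere
\]
\end{proof}

\subsection{Consequences for the hierarchy}

\begin{corollary}[Reduction to two arms]
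For duels and $T\ge K\ge2$,
\[
 R^*(K,T)\asymp K\,R^*\bigl(2,\lceil T/K\rceil\bigr).
\]
\end{corollary}

\begin{proof}
The number $2/\lceil T/K\rceil$ lies between $K/T$ and $2K/T$. Apply \eqref{eq:duel} to
both sides and use Lemma~\ref{lem:mod}(a).
\end{proof}

\begin{corollary}[Easy or hopeless]\label{cor:hier}
Fix a model with any number of slots. The constants below depend only on the model.
\begin{enumerate}
\item[(a)] If the model is observable, then $R^*(K,T)=\Theta(\sqrt{KT})$ for
$T\ge K\ge2$.
\item[(b)] If $R^*(K,T)=O(\sqrt T)$ for some fixed $K\ge2$, then the model is
observable.
\item[(c)] If $V$ or $\Sigma$ is finite and the model is not observable, then
$R^*(K,T)=\Theta(T)$ for all $K\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $M$ bound the second moments in Definition~\ref{def:obs}. Draw
$(x,\nu)\sim\pi$ and then $Y,Y'$ independently from $\nu$. Apply \eqref{eq:obs} to
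$\bm=(x,Y)$ and to $\bm=(Y',Y)$, take expectations and subtract. The left side becomes
$\Delta(\pi)$. On the right, the action that does not use arm $1$ contributes zero.
Any other action contributes $(\bH_{\rho,b}-\bH_\rho)\phi_{\ba}$, where $\rho$ is its
pattern and $b$ is the block of arm $1$. By \eqref{eq:D2},
$\omega(\eps)\le2^n\sqrt{2M\eps}$. Now apply Theorem~\ref{thm:main}, with
Lemma~\ref{lem:mod}(b) for the lower bound.

For (b) and (c) we first prove an approximate form of \eqref{eq:obs}. Fix $\eps>0$ and
$\bm\in V^2$, and put $\nu=\frac12(\delta_{m_1}+\delta_{m_2})$. Using \eqref{eq:bias}
with $x=m_1$ and with $x=m_2$ gives
\[
 \bigl|u(m_1)-u(m_2)-2\gamma\bigl(F(m_1,\nu)-F(m_2,\nu)\bigr)\bigr|\le2w .
\]
Run the sampling rule with $\bp=(\frac12,\frac12)$. For each fixed $\sigma$ define
\[
 \phi^\eps_{\ba}(\sigma)=4\gamma\,\E\bigl[\ind{\text{the action is }\ba}\,(S_1-S_2)\bigr],
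\]
where the expectation is over $\rho$ and the $A_b$ only. These functions are bounded
and do not depend on $\bm$. By \eqref{eq:means}, Jensen's inequality and
$(S_1-S_2)^2\le n(U_1+U_2)$,
\begin{equation}\label{eq:approx}
 \Bigl|u(m_1)-u(m_2)-\sum_{\ba}\cH(\bm_{\ba})\phi^\eps_{\ba}\Bigr|\le2\omega(\eps),
 \qquad
 \sum_{\ba}\cH(\bm_{\ba})(\phi^\eps_{\ba})^2\le\frac{8n\,\omega(\eps)^2}\eps .
\end{equation}

(b) The lower bound of Theorem~\ref{thm:main} gives $\omega(\eps)=O(\sqrt\eps)$ along
$\eps=K/T\to0$. In \eqref{eq:approx}, the error then tends to zero and the second
moments stay bounded. Every dominated family of distributions is dominated by a
countable mixture of its members \citep{HS49}. Let $\mu_{\ba}$ be such a mixture for
$\{\cH(\bm_{\ba}):\bm\in V^2\}$. The sequence $(\phi^\eps_{\ba})_{\ba}$ is bounded in
the Hilbert space $\bigoplus_{\ba}L^2(\mu_{\ba})$. By Mazur's lemma, convex
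combinations of its tails converge in norm, and along a subsequence almost everywhere,
to some $(\phi_{\ba})_{\ba}$. These combinations also have vanishing error and bounded
second moments. Fatou's lemma bounds the second moments of the limit, and uniform
integrability under each $\cH(\bm_{\ba})$ gives \eqref{eq:obs}.

(c) The functions $\bm\mapsto\sum_{\ba}\cH(\bm_{\ba})\phi_{\ba}$ with bounded
$\phi_{\ba}$ form a finite-dimensional space, which is closed under uniform limits. If
$\omega(0+)=0$, then \eqref{eq:approx} places $u(m_1)-u(m_2)$ in this space, and the
model is observable. Hence $\omega(0+)>0$, and $T\omega(0+)/32\le R^*(K,T)\le T$.
\end{proof}

In a finite game, the actions in \eqref{eq:obs} use only arms $1$ and $2$, so they are
optimal whenever both arms are. Observability of the model thus implies local
observability of the game. By Corollary~\ref{cor:hier}(c), global observability implies
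observability of the model. The three notions therefore coincide, and the hard class
contains no game of this family.

\section{Particular feedback mechanisms and earlier algorithms}

We now evaluate the modulus in four cases. The first three are duels.

\paragraph{Win, tie or loss.}
Let $V\subseteq[0,1]$ and $u(x)=x$, and let the feedback be the sign of $x-y$. If
$|V|=2$, then $x-y$ is a multiple of the feedback. The model is observable, and we
recover the result of \citet{GU15} with its known optimal rate $\sqrt{KT}$. If $V$
contains $x<y<x'$, let $(X,Y)$ be uniform on $\{(x',x),(x,y)\}$. Then $J(X,Y)=0$ and
$\E[X-Y]=(x'-y)/2$, so the regret is linear. With this feedback, two values are thus
necessary as well as sufficient.

\paragraph{Arbitrary links.}
Suppose that the feedback is one bit, and that $x$ beats $y$ with probability
$(1+s(x,y))/2$, where $s(x,y)=-s(y,x)$.

\begin{corollary}\label{cor:link}
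For every such link, every $K\ge2$ and every $T\ge1$,
\[
 R^*(K,T)\asymp\inf_{c\in\mathbb R}\Bigl\{T\sup_{x,y}\bigl|u(x)-u(y)-c\,s(x,y)\bigr|
 +|c|\sqrt{KT}\Bigr\}.
\]
In particular, the regret is sublinear only for a linear link. For the Bradley--Terry
link $s(x,y)=\tanh(\kappa(x-y))$, with $V=[0,1]$, $u(x)=x$ and any $\kappa>0$,
\[
 R^*(K,T)\asymp\min\bigl\{T,\ \kappa^2T+\sqrt{KT}/\kappa\bigr\}.
\]
\end{corollary}

\begin{proof}
Here $\cH^{XX}=\cH^{YY}$ and $J(X,Y)=2(\E s(X,Y))^2$. So $\od(\eps)$ is the supremum of
$\E[u(X)-u(Y)]$ subject to $|\E s(X,Y)|\le\sqrt{\eps/2}$. The choice $X=Y$ is strictly
feasible. Lagrangian duality and antisymmetry give
\[
 \od(\eps)=\inf_c\bigl\{E(c)+|c|\sqrt{\eps/2}\bigr\},\qquad
 E(c)=\sup_{x,y}|u(x)-u(y)-c\,s(x,y)|.
\]
The first formula follows from \eqref{eq:duel}. Sublinear regret requires
$\inf_cE(c)=0$, and then $u(x)-u(y)$ is a multiple of $s$, because the span of $s$ is
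closed.

For the Bradley--Terry link, $E(0)=1$ and $E(1/\kappa)\le\kappa^2/3$, which gives the
upper bound. For the lower bound, any $c$ with $E(c)\ge1/2$ costs at least $T/2$. If
$E(c)<1/2$, then $c\tanh\kappa>1/2$, so $c>1/(2\kappa)$. Evaluating at the differences
$1/2$ and $1$ gives
\[
 3E(c)\ge c\bigl(2\tanh\tfrac\kappa2-\tanh\kappa\bigr)
 =c\tanh\kappa\,\tanh^2\tfrac\kappa2\ge\tfrac12\tanh^2\tfrac\kappa2
 \asymp\min\{1,\kappa^2\}.\qedhere
\]
\end{proof}

For duels, this extends the linear lower bound of \citet{Liu26} to every temperature
and supplies the matching upper bound.

\paragraph{Heavy-tailed margins.}
The finiteness assumption in Corollary~\ref{cor:hier}(c) is needed. Fix $q\in(1,2]$.
Let $V$ consist of the distributions on $\{0,1,2,\dots\}$ whose $q$th moment is at most
$1$, let $u$ be the mean, and let $\cH(x,y)$ be the law of the difference of
independent draws from $x$ and $y$.

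Let $\eps\le1$ and $J(X,Y)\le\eps$. Put $P=\cH^{XY}$, $Q=\cH^{YX}$ and
$f=(P-Q)/(P+Q)$. Since $|f|\le1$ and $q/(q-1)\ge2$, H\"older's inequality gives
\[
 2\E[u(X)-u(Y)]=\sum_\sigma\sigma f(\sigma)\,(P+Q)(\sigma)\le4^{1/q}\eps^{1-1/q}.
\]
Conversely, take $Y=\delta_0$ and $X=(1-\alpha)\delta_0+\alpha\delta_j$, with
$\alpha=\eps/6$ and $j=\lfloor\alpha^{-1/q}\rfloor$. Bounding $D$ by the $L^1$ distance
gives $J\le6\alpha$, while the advantage is at least $\alpha^{1-1/q}/2$. Hence
\[
 R^*(K,T)\asymp K^{1-1/q}\,T^{1/q}\qquad(T\ge K).
\]
Every exponent in $[1/2,1)$ therefore occurs. This is the rate that \citet{BCL13} found
for stochastic heavy-tailed bandits.

\paragraph{Rankings of $n$ arms.}
Let $n\ge2$, $V=\{0,1\}$ and $u(x)=x$, and let the feedback rank the slots, with ties.
Take the pattern of singletons and two slots $b\ne b'$. The difference of their values
can be read from the feedback. It has mean $\Delta(\pi)$ under $\bH_{\rho,b}$ and mean
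$0$ under $\bH_\rho$. By \eqref{eq:D2}, $I(\pi)\ge n\Delta(\pi)^2/2$, so
$\omega(\eps)\le\sqrt{2\eps/n}$. With Lemma~\ref{lem:mod}(b), this places the regret
between $\Omega(\sqrt{KT/n})$ and $O(\sqrt{\ell_nKT/n})$ for $T\ge K\ge n$.

At $K=n$ the upper bound is $O(\sqrt{\ell_nT})$. On the other hand, independent fair
bits force regret $\Omega(\sqrt{T\log n})$ for large $T$, even with full information
\citep[Section~3.7]{CL06}. So $\ell_n$ in \eqref{eq:main} cannot be replaced by
$o(\log n)$.

\medskip
Table~\ref{tab:summary} compares the guarantees available for duels.

\begin{table}[ht]
\centering\small
\caption{Guarantees for adversarial utility-based duels}\label{tab:summary}
\begin{tabular}{lll}
\textbf{Method}&\textbf{Feedback}&\textbf{Guarantee}\\\hline
Local observability \citep{GU15}&sign, binary gains&$\tilde\Theta(\sqrt T)$\\
\textsc{rex3} \citep{GUC15}&linear link&$O(\sqrt{KT\log K})$\\
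Tsallis sparring \citep{SG22}&linear link&$O(\sqrt{KT})$\\
Information ratio \citep{L22}&general&exponent of $T$\\
Decision-estimation \citep{F22}&general&upper bound\\
Theorem~\ref{thm:main}&general, dominated&$\asymp T\,\od(K/T)$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

A modulus of continuity of the two-armed problem determines the minimax regret of
utility-based duels, up to universal constants, for all numbers of arms and all
horizons. It also identifies exactly which dueling games are easy, and shows that the
other finite ones are hopeless. We have not optimized the constants, and for infinite
models the dual solution is shown to exist but is not computed. For comparisons of $n$
arms, we leave open whether the factor $\log\log n$ in $\ell_n$ is needed.

\appendix
\section*{Notation}
\begin{center}\small
\begin{tabular}{ll}
\textbf{Symbol}&\textbf{Meaning}\\\hline
$K,\ T,\ n$&numbers of arms, rounds and slots\\
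$V,\ u,\ \cH$&values, utility and feedback distributions\\
$R^*(K,T)$&minimax regret\\
$D$&triangular discrimination\\
$\rho,\ b$&pattern and block\\
$\Delta(\pi),\ I(\pi)$&advantage of the special arm and information about it\\
$\omega,\ \od$&modulus of a model and of a duel\\
$L,\ \ell_n$&$\log(en)$ and $L\log(eL)$\\
$w,\ \gamma,\ v$&$\omega(\eps)$, $\omega(\eps)/\eps$ and $\eps/2$\\
$\lambda,\ f,\ F,\ W$&dual solution and its first and second moments\\
$S_i,\ h_i,\ \beta_i,\ Z_i$&score, clipping level, bonus and corrected score of arm $i$\\\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small

\bibitem[Ailon et~al.(2014)]{AKJ14}
N.~Ailon, Z.~Karnin and T.~Joachims.
Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y.~Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

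\bibitem[Auer et~al.(2002)]{A02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.

\bibitem[Bart\'ok et~al.(2014)]{B14}
G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari.
Partial monitoring: classification, regret bounds, and algorithms.
\emph{Math. Oper. Res.}, 39, 2014.

\bibitem[Bubeck et~al.(2013)]{BCL13}
S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi.
Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S.~Bubeck, M.~Cohen and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi and Papini(2026)]{CP26}
N.~Cesa-Bianchi and M.~Papini.
$m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

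\bibitem[Donoho and Liu(1991)]{DL91}
D.~Donoho and R.~Liu.
Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

\bibitem[Fan(1953)]{Fan53}
K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.

\bibitem[Foster et~al.(2022)]{F22}
D.~J.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan.
On the complexity of adversarial decision making. arXiv:2206.13063, 2022.

\bibitem[Gajane and Urvoy(2015)]{GU15}
P.~Gajane and T.~Urvoy.
Utility-based dueling bandits as a partial monitoring game. arXiv:1507.02750, 2015.

\bibitem[Gajane et~al.(2015)]{GUC15}
P.~Gajane, T.~Urvoy and F.~Cl\'erot.
A relative exponential weighing algorithm for adversarial utility-based dueling
bandits. \emph{ICML}, 2015.

\bibitem[Halmos and Savage(1949)]{HS49}
P.~Halmos and L.~Savage.
Application of the Radon--Nikodym theorem to the theory of sufficient statistics.
\emph{Ann. Math. Statist.}, 20, 1949.

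\bibitem[Juditsky and Nemirovski(2009)]{JN09}
A.~Juditsky and A.~Nemirovski.
Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Kirschner et~al.(2020)]{KLK20}
J.~Kirschner, T.~Lattimore and A.~Krause.
Information directed sampling for linear partial monitoring. \emph{COLT}, 2020.

\bibitem[Lattimore(2022)]{L22}
T.~Lattimore.
Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret.
arXiv:2202.10997, 2022.

\bibitem[Lattimore and Gy\"orgy(2021)]{LG21}
T.~Lattimore and A.~Gy\"orgy.
Mirror descent and the information ratio. \emph{COLT}, 2021.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.

\bibitem[Liu et~al.(2026)]{Liu26}
M.~Liu, Y.~Chen, Z.~Fan, G.~Farina, A.~Ozdaglar and K.~Zhang.
Online learning and equilibrium computation with ranking feedback.
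arXiv:2603.19221, 2026.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Y.~Polyanskiy and Y.~Wu.
Dualizing Le Cam's method for functional estimation, with applications to estimating
the unseens. arXiv:1902.05616, 2019.

\bibitem[Saha and Gaillard(2022)]{SG22}
A.~Saha and P.~Gaillard.
Versatile dueling bandits: best-of-both-world analyses for online learning from
preferences. arXiv:2202.06694, 2022.

\bibitem[Yue and Joachims(2009)]{YJ09}
Y.~Yue and T.~Joachims.
Interactively optimizing information retrieval systems as a dueling bandits problem.
\emph{ICML}, 2009.

\bibitem[Zhao et~al.(2025)]{ZIL25}
C.~Zhao, S.~Ito and S.~Li.
Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond.
arXiv:2508.13679, 2025.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits.
\emph{JMLR}, 22, 2021.

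\end{thebibliography}
\end{document}
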